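\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
{\theorembodyfont{\rmfamily}
\newtheorem{defin}[theo]{Definition}
}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{On a short proof of four characterizations of egalitarian values for games with a priori unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we prove with one short argument the four theorems of
Alonso-Meijide, Costa, Garc\'{\i}a-Jurado and Gon\c{c}alves-Dosantos that
characterize the equal division value and three equal surplus division values on
the class of all transferable utility games with a priori unions. The argument is
a downward induction on coalitions, and it replaces the separate decompositions
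and payoff computations of the original proofs. It also shows that efficiency,
additivity, symmetry within unions and weak symmetry among unions suffice in all
four theorems, together with the corresponding property on nullifying or
dummifying players.
\end{abstract}

\noindent\textbf{Keywords:} cooperative games, a priori unions, egalitarian
values, nullifying player, dummifying player.

\section{Introduction}

Agents who carry out a joint project often split its proceeds in equal parts,
either directly or after each has been paid what it could earn alone. In
cooperative game theory these practices are represented by the equal division
value and by the equal surplus division value of Driessen and Funaki (1991).

Both values have characterizations that resemble the usual one of the Shapley
value (Shapley, 1953). Keeping efficiency, additivity and symmetry, van den Brink
(2007) obtains the first by putting nullifying players in the place of null
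players, and Casajus and H\"{u}ttner (2014) obtain the second with dummifying
players. Shan and Kang (2026) characterize a weighted family that contains both
values.

A second line of work goes back to Owen (1977), where the players are grouped
beforehand into unions. For this model, Alonso-Meijide et al.\ (2020) define an
equal division value $ED^U$ and three equal surplus division values $ESD1^U$,
$ESD2^U$ and $ESD3^U$. Their main result is a set of four parallel
characterizations, one for each value. Gon\c{c}alves-Dosantos and Alonso-Meijide
(2021) characterize the same values with other axioms, while Hu and Li (2021) and
Alonso-Meijide et al.\ (2024) study extensions to level structures.

Most of the work in Alonso-Meijide et al.\ (2020) goes into the uniqueness of
$ESD1^U$ and $ESD2^U$. The game is split into two parts for the first value and
into three for the second, the payoffs are computed in each part, and the last
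part is split again into elementary games of three kinds. Alonso-Meijide et al.\
(2024) follow the same scheme, and we know of no simpler earlier proof of these
two theorems.

In this paper we replace that scheme by one induction, valid for all four values.
If two additive values agree on the elementary games of the proper supersets of a
coalition $T$, then their difference is the same in the elementary game of $T$ as
in the unanimity game of $T$. Each axiom can then be applied in whichever of the
two games suits it.

The ingredients are known. Unanimity games come from Shapley (1953), the use of
elementary games with nullifying players from van den Brink (2007), and the
application of symmetry first among and then within unions from Owen (1977). The
unanimity games of single players and of single unions already appear in the
decompositions of Alonso-Meijide et al.\ (2020), along with versions of the
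observations that we prove in Lemma~\ref{lem}. Downward induction on coalitions
is a standard device; Shan and Kang (2026), for instance, use it on unanimity
games without unions. Our contribution is to combine these ingredients so that
nothing has to be computed in the uniqueness proof. No earlier result is assumed.

Section 2 shows the idea with three players. Section 3 recalls the values and
the properties. Section 4 contains the proof, and Section 5 closes with some
comments.

\section{An example}

Consider three players, grouped into the unions $\{1,2\}$ and $\{3\}$. Suppose
that an allocation rule is efficient, additive, and symmetric among and within
unions. Suppose also that it pays nothing to player 3 whenever that player is
worth nothing alone and the grand coalition is worth as much as $\{1,2\}$. This
is an instance of the property DUNPP of Section 3.

Let $v$ be the game in which $\{1,2\}$ is worth 12 and every other coalition is
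worth 0. The requirement on player 3 does not apply to $v$, because the grand
coalition is worth 0 rather than 12. It does apply to $v+w$, where $w$ gives
worth 12 to the grand coalition and 0 to every other coalition. Symmetry and
efficiency determine the payoffs in $w$, which are $(3,3,6)$. So player 3 receives
$-6$ in $v$, and the other two receive 3 each.

We have made the requirement applicable by changing the worth of a \emph{larger}
coalition, whose effect on the payoffs was already determined. This suggests
treating the coalitions in order of decreasing size, as we do in Section 4.

\section{The egalitarian values for TU-games with a priori unions}

Throughout, we fix a finite non-empty set of players $N$ and a partition
$P=\{P_1,\dots,P_m\}$ of $N$ into non-empty unions. We put $M=\{1,\dots,m\}$ and
$p_k=|P_k|$, and we write $x(S)=\sum_{i\in S}x_i$ for $x\in\mathbb{R}^N$. A
\emph{game} is any map $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. A \emph{value}
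$g$ assigns to each game $v$ a vector $g(v)\in\mathbb{R}^N$ whose coordinates add
up to $v(N)$; thus efficiency is part of the definition. None of the properties
below relates different player sets or partitions, so nothing is lost by fixing
$N$ and $P$.

The four values of Alonso-Meijide et al.\ (2020) can be written with one formula.
Each player receives an initial amount, and the remainder is shared equally,
first among the unions and then within them.

\begin{defin}
For a game $v$ and a player $i\in P_k$, put
\begin{equation}\label{eq:f}
f_i(v)=a_i+\frac{v(N)-a(N)}{mp_k}.
\end{equation}
The values $ED^U$, $ESD1^U$, $ESD2^U$ and $ESD3^U$ are the maps $f$ obtained by
taking $a_i$ equal to, respectively,
\[
0,\qquad \frac{v(P_k)}{p_k},\qquad
v(i)+\frac{v(P_k)-\sum_{j\in P_k}v(j)}{p_k},\qquad v(i).
\]
\end{defin}

The \emph{quotient} of $v$ is the game $v/P$ on $M$ given by
$(v/P)(R)=v(\bigcup_{r\in R}P_r)$, and $v_{P_k}$ is the restriction of $v$ to the
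subsets of $P_k$. In a game $w$ on any player set, two players $i,j$ are
\emph{indistinguishable} if $w(S\cup i)=w(S\cup j)$ whenever $S$ contains neither
of them. A player $i$ is \emph{nullifying} if $w(S)=0$ for every $S\ni i$, and
\emph{dummifying} if $w(S)=\sum_{j\in S}w(j)$ for every $S\ni i$. The game is
\emph{inessential} if the last equality holds for every $S$, that is, if all its
players are dummifying. We consider the following properties of a value $g$, each
required for all games.

\medskip\noindent\textbf{Additivity (ADD).} $g(v+w)=g(v)+g(w)$.

\medskip\noindent\textbf{Symmetry within unions (SWU).} If $i$ and $j$ belong to
the same union and are indistinguishable in $v$, then $g_i(v)=g_j(v)$.

\medskip\noindent\textbf{Symmetry among unions (SAU).} If $k$ and $l$ are
indistinguishable in $v/P$, then $\sum_{i\in P_k}g_i(v)=\sum_{i\in P_l}g_i(v)$.

\medskip\noindent\textbf{Weak symmetry among unions (WSAU).} The implication in
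SAU holds for the games with $v(j)=0$ for all $j\in N$.

\medskip\noindent\textbf{Nullifying player property (NPP).} If $i$ is nullifying
in $v$, then $g_i(v)=0$.

\medskip\noindent\textbf{Dummifying union/nullifying player property (DUNPP).} If
$k$ is dummifying in $v/P$ and $i\in P_k$ is nullifying in $v_{P_k}$, then
$g_i(v)=0$.

\medskip\noindent\textbf{Dummifying union/player property (DUPP).} If $k$ is
dummifying in $v/P$ and $i\in P_k$ is dummifying in $v_{P_k}$, then
$g_i(v)=v(i)$.

\medskip\noindent\textbf{Dummifying player property (DPP).} If $i$ is dummifying
in $v$, then $g_i(v)=v(i)$.

\medskip We call the last four the \emph{player properties}, and we say that one
of them \emph{applies to $i$ in $v$} when its hypothesis holds. In that case all
values with the property give $i$ the same payoff in $v$.

\section{The characterization of the egalitarian values}

For $\alpha\in\mathbb{R}$ and a non-empty $T\subseteq N$, the \emph{elementary
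game} $e_T^\alpha$ gives worth $\alpha$ to $T$ and 0 to every other coalition.
The \emph{unanimity game} $u_T^\alpha$ gives worth $\alpha$ to the coalitions
containing $T$ and 0 to the rest. Thus, for every game $v$,
\begin{equation}\label{eq:sum}
v=\sum_{T\neq\emptyset}e_T^{v(T)},\qquad\mbox{and}\qquad
u_T^\alpha=\sum_{S\supseteq T}e_S^\alpha .
\end{equation}

\begin{lemma}\label{lem}
Let $\alpha\in\mathbb{R}$, $\emptyset\neq T\subseteq N$ and $i\in N\setminus T$.
Each player property applies to $i$ in at least one of the games $e_T^\alpha$ and
$u_T^\alpha$.
\end{lemma}

\begin{proof}
Let $i\in P_k$. The game $e_T^\alpha$ vanishes on the coalitions containing $i$.
So $i$ is nullifying in this game and in its restriction to $P_k$, and $k$ is
nullifying in its quotient. A nullifying player is also dummifying when all
individual worths are zero. This holds in the game and its restriction unless
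$|T|=1$, and in the quotient unless $T\in P$. Hence the property applies in
$e_T^\alpha$ except possibly in the following two cases, where it applies in
$u_T^\alpha$.
\begin{itemize}
\item $|T|=1$ and the property is DPP or DUPP. Then $u_T^\alpha$ is inessential,
and so are its quotient and its restriction to $P_k$.
\item $T\in P$ and the property is DUNPP or DUPP. Then the quotient of
$u_T^\alpha$ is inessential and, as $P_k\neq T$, its restriction to $P_k$ is the
zero game.
\end{itemize}
\end{proof}

The next statement contains Theorems 3.2, 4.4, 4.5 and 4.6 of Alonso-Meijide et
al.\ (2020), in the numbering of the arXiv version.

\begin{theo}\label{main}
Let $(f,X)$ be one of the pairs
\[
(ED^U,\mathrm{NPP}),\ \ (ESD1^U,\mathrm{DUNPP}),\ \
(ESD2^U,\mathrm{DUPP}),\ \ (ESD3^U,\mathrm{DPP}).
\]
A value satisfies ADD, SWU, WSAU and $X$ if and only if it equals $f$. For the
first three pairs, the same holds with SAU in place of WSAU.
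\end{theo}

\begin{proof}
\emph{Existence.} By (\ref{eq:f}), the union $P_k$ receives
$a(P_k)+(v(N)-a(N))/m$, so $f$ is efficient. It satisfies ADD because $a$ is
linear in $v$. It satisfies SWU because indistinguishable players $i,j$ of one
union have $v(i)=v(j)$, and hence $a_i=a_j$. For the four values, $a(P_k)$ equals
$0$, $v(P_k)$, $v(P_k)$ and $\sum_{j\in P_k}v(j)$, respectively. Since
indistinguishable unions have equal worths, the first three values satisfy SAU
and all four satisfy WSAU. Finally, suppose that $X$ applies to $i\in P_k$ in
$v$. Its hypothesis, evaluated at the grand coalition ($N$ or $M$), gives
$v(N)=a(N)$, so $f_i(v)=a_i$. This is the payoff that $X$ prescribes: by
definition for NPP and DPP, because $v(P_k)=0$ for DUNPP, and because
$v(P_k)=\sum_{j\in P_k}v(j)$ for DUPP.

\medskip\emph{Uniqueness.} As SAU implies WSAU, it is enough to take a value $g$
with ADD, SWU, WSAU and $X$, and to show that the additive map $h=g-f$ is zero.
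By (\ref{eq:sum}), we only need $h(e_T^\alpha)=0$ for all $\alpha$ and $T$. Fix
$\alpha$ and use downward induction on $|T|$: assume that $h(e_S^\alpha)=0$ for
all $S\supsetneq T$, which is vacuous for $T=N$. Then (\ref{eq:sum}) gives
\[
x:=h(e_T^\alpha)=h(u_T^\alpha).
\]
Hence $x_i=0$ for all $i\notin T$, by Lemma~\ref{lem}. Also $x(N)=0$, since $g$
and $f$ are efficient.

If two distinct unions $P_k$ and $P_l$ meet $T$, then $k$ and $l$ are
indistinguishable in $e_T^\alpha/P$, because a coalition that lacks either of
them is worth 0. Moreover $|T|\geq2$, so all individual worths in $e_T^\alpha$
are zero, and WSAU gives $x(P_k)=x(P_l)$. Thus the totals $x(P_k)$ of the unions
meeting $T$ are equal. They add up to $x(N)=0$, so each is 0.

Likewise, any two players of $T\cap P_k$ are indistinguishable in $e_T^\alpha$,
so their coordinates in $x$ are equal by SWU. These add up to $x(P_k)=0$, so each
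is 0. Therefore $x=0$.
\end{proof}

\section{Concluding remarks}

We finish with three comments on the proof.

\medskip a) The simplification lies in the equal surplus division values, above
all in $ESD1^U$ and $ESD2^U$. The uniqueness proof never uses the formula of $f$
or a decomposition of $v$ adapted to it, and it treats the grand coalition, the
coalitions made up of whole unions and all other coalitions in one step. What
depends on the player property is confined to Lemma~\ref{lem}. For $ED^U$ alone
the induction is not needed, and our argument is essentially the original one with
its symmetry step written out. The other three theorems then require only
Lemma~\ref{lem} and the equality $h(e_T^\alpha)=h(u_T^\alpha)$ in addition.

b) Alonso-Meijide et al.\ (2020) use WSAU for $ESD3^U$ and SAU for the other
three values. By Theorem~\ref{main}, WSAU is enough throughout. The four
characterizations can therefore be stated so that they differ only in the player
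property.

c) The uniqueness proof uses $X$ only through Lemma~\ref{lem}. The lemma also
holds for the null player property, which requires $g_i(v)=0$ when
$v(S\cup i)=v(S)$ for all $S$, since every $i\notin T$ is null in $u_T^\alpha$.
So the same lines show that at most one value satisfies ADD, SWU, WSAU and the
null player property. This gives the uniqueness part of the usual
characterization of the value of Owen (1977).

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC
(2020). On egalitarian values for cooperative games with a priori unions. TOP 28,
672-688. arXiv:2401.16918.

Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC
(2024). On egalitarian values for cooperative games with level structures.
arXiv:2401.16938.

Casajus A, H\"{u}ttner F (2014). Null, nullifying, or dummifying players: The
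difference between the Shapley value, the equal division value, and the equal
surplus division value. Economics Letters 122, 167-169.

Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game
theoretic solutions. OR Spectrum 13, 15-30.

Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2021). New results on egalitarian
values for games with a priori unions. Optimization, doi:
10.1080/02331934.2021.1995731. arXiv:2401.17338.

Hu XF, Li DF (2021). The equal surplus division value for cooperative games with
a level structure. Group Decision and Negotiation 30, 1315-1341.

Owen G (1977). Values of games with a priori unions. In: Mathematical Economics
and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.

Shan E, Kang L (2026). Three characterizations of the weighted center of
imputations value. arXiv:2606.05582.

Shapley LS (1953). A value for n-person games. In: Contributions to the Theory of
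Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.

van den Brink R (2007). Null or nullifying players: the difference between the
Shapley value and equal division solutions. Journal of Economic Theory 136,
767-775.

\endgroup

\end{document}
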